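# Coding Across Flows Makes the Rate Region of a Multicast Switch Undecidable

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask what becomes of the rate region of a multicast crossbar switch when an input may code across its flows. With coding only within flows, the region is known to be a polytope. We show that with arbitrary codes, no algorithm can decide whether a given rational traffic pattern is achievable, the switch size being part of the problem instance. This remains true under any one of three restrictions: the switch has two inputs; every flow has at most two destinations; or the switch has three inputs and no port is loaded above 85%. The proofs rest on the fact that a fully loaded input gains nothing from coding or fanout splitting, and so dictates when the outputs can listen to other inputs. We use this to exhibit the closed cone of entropy functions of $n$ variables, cut by the unit cube, as an affine slice of the rate region of a $2\times(2^{n+1}-1)$ switch. In particular, the region of a $2\times31$ switch is not a polytope, and linear codes do not achieve it.

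## I. INTRODUCTION

For unicast traffic, a crossbar switch can sustain every *admissible* pattern, that is, every pattern which overloads no port [2]. This fails for multicast traffic, whose rate region with fanout splitting was described by Marsan *et al.* [3].

Sundararajan *et al.* [1] allowed each input to send linear combinations of packets of a single flow. They characterized the resulting region $\Gamma$ through the stable set polytope of the enhanced conflict graph. Achievability is thus decided by a finite linear program. Kim *et al.* [4] noted that coding across flows gives a strictly larger region, but did not study it.

We ask whether this larger region, which is the actual capacity of the fabric, has any comparable description. It does not. Our results are the following.

1) A saturated (fully loaded) input needs neither coding nor fanout splitting. Hence, if each unsaturated input carries at most one flow, no code improves on $\Gamma$.
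2) With one saturated input and just two flows at a second input, the region encodes all limits of entropy functions. Achievability is undecidable in $2\times N$ switches.
3) Achievability is undecidable for traffic made of unicasts and two-casts, when the numbers of inputs and outputs are unrestricted.
4) Achievability is undecidable in $3\times N$ switches with every port loaded at most 85%.

The value two is the least possible in both 2) and 3). With one input, or with unicasts only, admissibility is the whole answer.

Related results are known for networks with fixed links. Dougherty *et al.* [5] showed that linear codes can be insufficient. Chan and Grant [6], whose work is closest to ours, embedded entropy functions in the capacity regions of networks with two nested messages and intermediate coding nodes. Undecidability results for network coding and entropic matroids are due to Li [7] and to Kühne and Yashfe [8]. Yashfe [9] proved that limits of entropy functions cannot be recognized, and our reductions start from his theorem.

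These results do not apply directly to a switch. A switch has no intermediate nodes, and it has no fixed topology, since the scheduler may connect any output to any input in any slot. Once a schedule is fixed, each input faces a combination network. For such networks with two nested messages, Bidokhti *et al.* [10] found the capacity when at most three receivers want only the common message. Our main task is to make the traffic itself force a suitable schedule, whatever code is used.

Section II illustrates the mechanism. Section III proves the first two results and Section IV the other two. Section V lists what remains open.

## II. CODING ACROSS FLOWS – AN EXAMPLE

Take a $2\times4$ switch with five flows, each of rate $\frac13$. Input 1 has a broadcast, and a multicast to $\{2,3,4\}$. Input 2 has flows to $\{4\}$, $\{1,3\}$ and $\{1,2\}$.

Suppose that flows are not mixed. Input 2 is saturated, so in almost every slot it must serve one flow to its entire fanout. This divides time into three phases. Output 1 is free only in the first phase, which must therefore carry the broadcast. Outputs 2 and 3 then need the second and third phases, respectively, for the multicast. Output 4 is free only in these two phases, so it misses the broadcast.

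Table I serves the pattern by mixing a broadcast packet $M_0$ with a multicast packet $M_1$.

| Slot | Input 1 sends | To outputs | Input 2 serves |
|---|---|---|---|
| 1 | $M_0$ | 1, 2, 3 | 4 |
| 2 | $M_1$ | 2, 4 | 1, 3 |
| 3 | $M_0+M_1$ | 3, 4 | 1, 2 |

TABLE I. A CODE THAT MIXES TWO FLOWS

Input 2 acts here as a clock. It leaves each output a *window*, the set of phases in which that output can hear input 1. We will see that input 2 cannot enlarge these windows even if it mixes its own flows.

## III. THE RATE REGION

Fix any finite field $\mathbb F$, of size $q$. A packet is an element of $\mathbb F$, and entropies are taken to base $q$. As in [1], a flow $(i,J)$ has an input $i$ and a nonempty fanout set $J$. The *load* of a port is the total rate of the flows that use it, and the port is *saturated* if its load is 1.

*Definition 1 (**Frame Code**):* A frame code serves $k_f$ packets of each flow $f$ in $T$ slots. In every slot, each input sends one symbol of $\mathbb F$, which is an arbitrary function of the packets at that input. In every slot, each output listens to one input, according to a schedule that does not depend on packet contents. Each output must recover exactly all packets destined to it.

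*Definition 2 (**Rate Region**):* The region $\mathcal C$ is the closure of the set of vectors $(k_f/T)$ over all frame codes. Its points are called *achievable*. The region $\mathcal L$ is defined likewise using $\mathbb F$-linear codes.

We have $\Gamma\subseteq\mathcal L\subseteq\mathcal C$, since a symbol of an extension field can be sent over several slots.

*Conventions for converse proofs:* Given $\mathbf r\in\mathcal C$, we take a sequence of frame codes with $k_f/T\to r_f$. By repeating frames we may assume $T\to\infty$. Packets are independent and uniform. An output can recover its flows from input $i$ using only what it hears from $i$, as one sees by fixing the packets of the other inputs.

*Definition 3 (**Almost Entropic Function**):* A function on the subsets of $[n]=\{1,\dots,n\}$ is almost entropic if it is a limit of functions $S\mapsto H(\xi_i:i\in S)$, where the $\xi_i$ are finitely valued random variables. The set of these functions is denoted $\mathcal A_n$. The set $\mathcal R_n$ consists of the limits of functions $S\mapsto\frac1L\dim\sum_{i\in S}V_i$, where $L$ is a positive integer and the $V_i$ are subspaces of a finite vector space over $\mathbb F$.

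The set $\mathcal A_n$ is a closed convex cone [11]. It therefore contains all conditional entropy functions, which are averages of entropy functions. Write $g(A\mid B)=g(A\cup B)-g(B)$, and say that $B$ *determines* $A$ if this is zero. If $g$ is almost entropic, so is $g(\cdot\mid B)$. The same holds for $\mathcal R_n$, by passing to quotient spaces.

### A. A saturated input acts as a clock

*Lemma 1:* Let $Q$ be a set of slots, and let $Y_t$, $t\in Q$, be random symbols of $\mathbb F$. Let $\Sigma,W_1,\dots,W_p$ be random variables, let $k_1,\dots,k_p$ be nonnegative integers, and let $\delta\ge0$. Suppose that

$$H(Y_Q\mid\Sigma)\ge|Q|-\delta,\qquad H(W_E\mid\Sigma)\ge\sum_{f\in E}k_f-\delta$$

for all nonempty $E\subseteq[p]$. For each $f$, let $I_f$ be the intersection of between 1 and $N$ sets $A\subseteq Q$, each such that $W_f$ is a function of $(\Sigma,Y_A)$. Then there are disjoint sets $\Omega_f\subseteq I_f$ with $|\Omega_f|=\max(0,k_f-\lceil N\delta\rceil)$.

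*Proof:* All entropies below are conditioned on $\Sigma$. The deficit $d(A)=|A|-H(Y_A)$ is nonnegative, nondecreasing in $A$, and at most $\delta$. Submodularity gives

$$H(W_f,Y_A)+H(W_f,Y_{A'})\ge H(W_f,Y_{A\cap A'})+H(Y_{A\cup A'}).$$

Since $d(A\cap A')+d(A\cup A')-d(A)-d(A')\le\delta$, it follows that

$$H(W_f\mid Y_{A\cap A'})\le H(W_f\mid Y_A)+H(W_f\mid Y_{A'})+\delta .$$

By iteration, $H(W_f\mid Y_{I_f})\le(N-1)\delta$. Hence, for nonempty $E$,

$$\Big|\bigcup_{f\in E}I_f\Big|\ge H(W_E)-|E|(N-1)\delta\ge\sum_{f\in E}(k_f-N\delta).$$

Hall's theorem now gives the sets $\Omega_f$. ∎

*Theorem 1:* Let $\mathbf r\in\mathcal C$ saturate input $i$. In every sequence of frame codes approaching $\mathbf r$, there are disjoint sets of slots $\Omega_f$, one for each flow $f$ of input $i$, such that $|\Omega_f|=r_fT+o(T)$ and the entire fanout of $f$ listens to $i$ throughout $\Omega_f$.

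*Proof:* Let $Q$ be the whole frame, $Y$ the symbols sent by input $i$, and $W_f$ the packets of flow $f$. Every flow is decoded somewhere, so $H(Y_Q)=\sum_fk_f=T-o(T)$. Apply Lemma 1 with $\Sigma$ constant and $\delta=o(T)$. For flow $f$, use the sets of slots in which the outputs of its fanout listen to $i$. ∎

Thus input $i$ could simply send flow $f$ uncoded during $\Omega_f$, with no change to the schedule.

*Corollary 1:* If every unsaturated input carries at most one flow, then $\mathbf r\in\mathcal C$ if and only if $\mathbf r\in\Gamma$.

*Proof:* Recall from [1] that a sub-flow is a triple $(i,J,j)$ with $j\in J$. A set of sub-flows is stable if it uses each output at most once and involves at most one flow per input. Theorem 1 of [1] states that $\mathbf r\in\Gamma$ exactly when the vector giving each sub-flow the rate of its flow is a convex combination of incidence vectors of stable sets.

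Let $\mathbf r\in\mathcal C$. If $i$ is saturated, mark $(i,J,j)$ in the slots of $\Omega_{(i,J)}$. Otherwise, mark each sub-flow $(i,J,j)$ of the only flow of $i$ whenever $j$ listens to $i$. The sub-flows marked in any slot form a stable set, and each is marked at least $r_{(i,J)}T-o(T)$ times. The stable set polytope is closed and down-monotone, so $\mathbf r\in\Gamma$. ∎

### B. The rate region with two flows at the unsaturated input

Let $h$ assign a number $h(S)\in[0,1]$ to each nonempty $S\subseteq[n]$, with $h(\emptyset)=0$. Introduce the following *phases* $\phi$, with weights $w_\phi$:

- a phase $P$, of weight $n$;
- a phase $X_i$ for each $i\in[n]$, of weight 1;
- phases $E_S$ and $B_S$ for each nonempty $S$, of weights $n-|S|+h(S)$ and $1-h(S)$.

The total weight is $\Lambda=(n+2)2^{n-1}+n-1$, which does not depend on $h$. Write $X_S=\{X_i:i\in S\}$. Table II lists $2^{n+1}-1$ outputs.

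| Output | Window | Wants |
|---|---|---|
| $0$ | $P$ | $M_0$ |
| $\alpha_S$ | $X_S,\ E_S$ | $M_0$ |
| $\beta_S$ | $P,\ X_S,\ B_S$ | $M_0,\ M_1$ |

TABLE II. WINDOWS AND DEMANDS, FOR NONEMPTY $S\subseteq[n]$

*Definition 4 (**The Pattern** $\mathbf r(h)$):* Input 1 has a broadcast $M_0$ of rate $n/\Lambda$, and a flow $M_1$ of rate $1/\Lambda$ to all the outputs $\beta_S$. For each phase $\phi$, input 2 has a flow of rate $w_\phi/\Lambda$ to the outputs whose windows omit $\phi$.

The fanouts at input 2 are nonempty and distinct, so $h\mapsto\mathbf r(h)$ is affine and injective. Input 2 is saturated. The pattern is admissible, since each window has weight at least $n$, and at least $n+1$ if its output wants $M_1$.

*Theorem 2:* We have $\mathbf r(h)\in\mathcal C$ if and only if $h\in\mathcal A_n$. Likewise, $\mathbf r(h)\in\mathcal L$ if and only if $h\in\mathcal R_n$.

We state the two halves of the argument as lemmas, since Section IV uses them again.

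*Definition 5 (**Solution**):* A solution for $h$ is an almost entropic function $g$, on the set consisting of $M_0$, $M_1$ and the phases, such that:

(i) $g(M_0)=n$ and $g(M_1\mid M_0)=1$;

(ii) $g(\phi)\le w_\phi$ for every phase;

(iii) each window in Table II determines what its output wants.

*Lemma 2:* Every solution satisfies $g(X_S\mid M_0)=h(S)$ for all $S$. In particular, if a solution exists then $h\in\mathcal A_n$.

*Proof:* If a window $A$ has total weight $w$, then $g(A\mid M_0)=g(A)-n\le w-n$, because $A$ determines $M_0$. Output 0 thus gives $g(P\mid M_0)=0$, and output $\alpha_S$ gives $g(X_S\mid M_0)\le h(S)$. Output $\beta_S$ gives the reverse inequality:

$$1=g(M_1\mid M_0)\le g(P,X_S,B_S\mid M_0)\le g(X_S\mid M_0)+1-h(S).\qquad∎$$

*Lemma 3:* Let $h\in\mathcal A_n$ take values in $[0,1]$, and let $\epsilon>0$. For arbitrarily large $L$, there are functions $x_\phi$ of $(M_0,M_1)\in\mathbb F^{nL}\times\mathbb F^L$, each $\lceil(w_\phi+\epsilon)L\rceil$ symbols long, such that every output can compute what it wants from the $x_\phi$ in its window. If $h\in\mathcal R_n$, the functions can be taken linear.

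*Proof:* We first find maps $Z_1,\dots,Z_n:\mathbb F^L\to\mathbb F^L$ with the following property.

(∗) The map $Z_S=(Z_i)_{i\in S}$ takes at most $q^{(h(S)+\epsilon)L}$ values, each at most $q^{(1-h(S)+\epsilon)L}$ times.

We use type classes, as in [12]. Choose variables $\xi_i$ with rational joint probabilities whose entropy function $h'$ is within $\epsilon/4$ of $h$. For $L$ a multiple of the denominators, let $\mathcal T$ be the set of length-$L$ sequences having exactly this joint empirical distribution. Its projection $\mathcal T_S$ on the components in $S$ satisfies

$$h'(S)L-O(\log L)\le\log_q|\mathcal T_S|\le h'(S)L.$$

By symmetry, all fibers of this projection have the same size.

Put $m=\lceil q^L/|\mathcal T|\rceil$, so that $m|\mathcal T|\le2q^{(1+\epsilon/4)L}$. Inject $\mathbb F^L$ into $\mathcal T\times[m]$, and let $Z_i$ return the $i$th component sequence of the image. This map has at most $q^L$ values, which we relabel by elements of $\mathbb F^L$. Now $Z_S$ has at most $|\mathcal T_S|$ values, and fibers of size at most $m|\mathcal T|/|\mathcal T_S|$. This gives (∗) for large $L$.

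In the linear case, approximate $h$ within $\epsilon/2$ by $\frac1L\dim\sum_{i\in S}V_i$. If the sum of all the $V_i$ has dimension above $L$, increase $L$ to that dimension. This changes each value by at most $\epsilon/2$. We may then assume $V_i\subseteq\mathbb F^L$, and direct sums make $L$ arbitrarily large. Matrices $Z_i$ with row spaces $V_i$ satisfy (∗).

Now split $M_0$ into blocks $M_{0,1},\dots,M_{0,n}\in\mathbb F^L$. Define the functions as follows, padding with zeros where needed:

- $x_P=M_0$;
- $x_{X_i}=M_{0,i}+Z_i(M_1)$;
- $x_{E_S}$ lists the blocks $M_{0,i}$ with $i\notin S$, and the index of $Z_S(M_1)$ in the range of $Z_S$;
- $x_{B_S}$ is the index of $M_1$ within its fiber of $Z_S$.

In the linear case, the two indices are the coordinates of $Z_S(M_1)$ in the image and those of a linear projection of $M_1$ on the kernel.

Output $\alpha_S$ learns $Z_S(M_1)$ and subtracts it to find the missing blocks of $M_0$. Output $\beta_S$ learns $M_0$, then $Z_S(M_1)$, and then $M_1$. ∎

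*Proof of Theorem 2:*

**Achievability:** Give phase $\phi$ a block of $\lceil(w_\phi+\epsilon)L\rceil$ slots. In this block, input 2 sends the flow of $\phi$ uncoded to its fanout, and input 1 sends $x_\phi$ to all other outputs. The rates tend to $\mathbf r(h)$ as $L\to\infty$ and $\epsilon\to0$.

**Converse:** By repeating frames, assume $T=\Lambda L$ with $L$ an integer. Theorem 1 gives disjoint sets $\Omega_\phi$ of sizes $w_\phi L+o(L)$. They cover all but $o(L)$ slots. Identify $\phi$ with the tuple of symbols that input 1 sends during $\Omega_\phi$.

An output hears input 1 only in the phases of its window and in the uncovered slots. Hence what it wants has entropy $o(L)$ given its window. The entropy function of $M_0$, $M_1$ and the phases, divided by $L$, is bounded. Any limit point of it is a solution, and Lemma 2 gives $h\in\mathcal A_n$. For linear codes these entropies are ranks, so the same lemma gives $h\in\mathcal R_n$. ∎

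### C. Consequences

Yashfe [9, Theorem 1] proved that no algorithm decides, given $n$ and an integer vector, whether that vector lies in $\mathcal A_n$. Vectors that have a negative entry, or are nonzero at $\emptyset$, can be rejected at once. The others can be scaled into the unit cube. We may also assume $n\ge4$, by adding constant variables. Theorem 2 therefore gives the following.

*Corollary 2:* No algorithm decides, given $N$ and a rational traffic pattern in a $2\times N$ switch, whether the pattern lies in $\mathcal C$. This holds even if one input is saturated and the other carries only two flows.

*Corollary 3:* In a $2\times31$ switch, $\mathcal C$ is not a polytope, and $\mathcal L\ne\mathcal C$ for every finite field.

*Proof:* Take $n=4$. If $\mathcal C$ were a polytope, the intersection of $\mathcal A_4$ with the unit cube would be one too. But Matúš [13] proved that the cone $\mathcal A_4$ is not polyhedral.

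All points of $\mathcal R_4$ obey Ingleton's inequality [14],

$$I(c;d)\le I(c;d\mid a)+I(c;d\mid b)+I(a;b).$$

The standard counterexample takes independent uniform bits $a,b$, with $c=a\vee b$ and $d=a\wedge b$. The right side is then zero and the left side is positive. Scaling this entropy function into the cube gives $\mathbf r(h)\in\mathcal C\setminus\mathcal L$. ∎

*Remark 1:* We have not tried to minimize the number 31. Since the embedding is exact, other properties of the cones transfer as well. For instance, the recent preprint [17] reports that $\mathcal A_4$ is not semialgebraic, which implies the same for the region of the $2\times31$ switch.

## IV. RESTRICTED TRAFFIC

The pattern $\mathbf r(h)$ has very large fanouts and a saturated input. We now remove each of these features in turn.

### A. Unicasts and two-casts

*Theorem 3:* No algorithm decides, given a switch size and a rational traffic pattern in which every fanout has size at most two, whether the pattern lies in $\mathcal C$.

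The first step below adapts the multiple-unicast gadget of Dougherty and Zeger [15]. The second follows the passage from network coding to index coding of Effros *et al.* [16]. The third builds the clock from small flows.

*Proof:* From $h$ we construct a pattern that is achievable exactly when $h\in\mathcal A_n$.

**Step 1: Nodes.** We define *nodes* $v$ with sizes $c_v$. The nodes $M_0$ and $M_1$ have sizes $n$ and 1. Each phase $\phi$ of Section III-B is a node of size $w_\phi$, with parents $M_0,M_1$.

For each $f\in\{0,1\}$, list the outputs of Table II that want $M_f$ as $j_1,\dots,j_m$. Add nodes $y_1,z_1,\dots,y_m,z_m$, each of the same size as $M_f$. We suppress their dependence on $f$. Their parents, and those of $M_f$, are as follows:

- $y_1$ has parents $z_1,M_f$;
- $y_k$ has parents $z_k,y_{k-1},z_{k-1}$, for $k>1$;
- $z_k$ has as parents $y_k$ and the window of $j_k$;
- $M_f$ has parents $y_m,z_m$.

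Call $M_0$, $M_1$ and all the $z_k$ *free*.

**Step 2: Input 1.** Introduce new phases. For each node $v$ there is a phase $\pi_v$ of weight $c_v$. There is one more phase $\sigma$, whose weight is the total size of the non-free nodes. Let $\Lambda'$ be the total weight of the new phases.

For each node $v$, input 1 has a two-cast $\mu_v$ of rate $c_v/\Lambda'$, to two outputs $v'$ and $v''$ of its own. The window of $v'$ is $\{\pi_v\}$. The window of $v''$ consists of $\sigma$ and the $\pi_u$ for the parents $u$ of $v$. The outputs of Table II are not part of this switch.

**Step 3: The clock.** For each new phase $\psi$, let $p_\psi$ be its weight divided by $\Lambda'$. A master input has, for each $\psi$, a unicast of rate $p_\psi$ to a new output $o_{\psi,0}$.

List the outputs whose windows omit $\psi$ as $u_1,\dots,u_s$. For $l=1,\dots,s$, add an output $o_{\psi,l}$ and an input with two flows. One is a unicast of rate $1-p_\psi$ to $o_{\psi,l-1}$. The other is a two-cast of rate $p_\psi$ to $\{u_l,o_{\psi,l}\}$. All inputs except input 1 are saturated.

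**Achievability:** Let $h\in\mathcal A_n$, and take the functions of Lemma 3. We give each node a value. For a free node $v$, the value is the block of $c_vL$ packets of $\mu_v$. The value of $\phi$ is $x_\phi(M_0,M_1)$, and the value of $y_k$ is $z_k+M_f$. Every value is then a function of the values of its parents. For non-free $v$, take a block of $\mu_v$ as long as the value of $v$.

Input 1 sends the block $\mu_v$ in phase $\pi_v$. In phase $\sigma$, it sends the difference between $\mu_v$ and the value of $v$, for every non-free $v$. Output $v'$ hears $\mu_v$ directly. Output $v''$ computes the values of the parents of $v$, then the value of $v$, and then $\mu_v$.

For each $\psi$, its clock flows of rate $p_\psi$ are sent during $\psi$, and those of rate $1-p_\psi$ at all other times. This causes no conflict. The rates converge to the required ones as $L\to\infty$ and $\epsilon\to0$.

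**Converse:** Apply Theorem 1 to all the saturated inputs, and let $\Omega_\psi$ be the sets of the master input. In this paragraph, sets are compared up to $o(T)$ slots. Suppose $o_{\psi,l-1}$ listens to the preceding input of the chain during $\Omega_\psi$, as it does for $l=1$. The unicast of the $l$th input must avoid $\Omega_\psi$, so it fills the complement. The two-cast of that input then occupies $\Omega_\psi$. By induction, every $u_l$ is occupied during $\Omega_\psi$. Thus all the windows are enforced.

As in Theorem 2, we obtain an almost entropic limit $g_0$ on the $\mu_v$ and the new phases. In it, the $\mu_v$ are independent with $g_0(\mu_v)=c_v$, each phase is bounded by its weight, and each window determines the flow of its output. Output $v'$ forces $g_0(\pi_v\mid\mu_v)=0$. For a set $A$ of nodes, define

$$g(A)=g_0(\{\mu_v:v\in A\}\mid\sigma).$$

Then $g(v)\le c_v$, and output $v''$ shows that the parents of $v$ determine $v$. Hence the free nodes determine all nodes. By the weight of $\sigma$, the value of $g$ on the set of all nodes is at least the total size of the free nodes. So the free nodes are independent, each with $g(v)=c_v$. Conditions (i) and (ii) of Definition 5 follow.

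For (iii), fix $f$ and $k$. Let $A$ be the window of $j_k$, let $M=\{M_0,M_1\}$, and let $c$ be the size of $M_f$. Since $M$ determines $A$, and $(A,y_k)$ determines $z_k$,

$$g(y_k\mid M,z_{>k})\ge g(z_k\mid M,z_{>k})=c.$$

Therefore

$$g(y_k,z_{>k}\mid M)\ge(m-k+1)c\ge g(y_k,z_{>k}),$$

so $(y_k,z_{>k})$ is independent of $(M,A)$. Also, $(A,y_k,z_{>k})$ determines in turn $z_k,y_{k+1},\dots,y_m$ and $M_f$. Hence

$$g(M_f\mid A)=g(M_f\mid A,y_k,z_{>k})=0 .$$

Thus $g$ restricts to a solution, and $h\in\mathcal A_n$ by Lemma 2. ∎

### B. No port loaded above 85%

*Theorem 4:* No algorithm decides, given $N$ and a rational traffic pattern in a $3\times N$ switch with all input and output loads at most $0.85$, whether the pattern lies in $\mathcal C$.

The idea is to force the clock input to spend its spare time on redundancy. We do this with a variant of the unachievable pattern of [4, Fig. 6].

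*Proof:* Let $n\ge4$. Start with $\frac16\mathbf r(h)$, and call its outputs and flows *old*. Add outputs $a_1,a_2,b_1,\dots,b_5$ and a third input, and modify the traffic as follows.

- Input 1 gets a unicast of rate $\frac16$ to each $b_k$.
- Every old flow of input 2 has $b_1,\dots,b_5$ added to its fanout.
- Input 2 gets a flow $U$ of rate $\frac13$ to $\{a_1,a_2\}$, and a flow $V$ of rate $\frac13$ to all old outputs and all the $b_k$.
- Input 3 has a flow $D$ of rate $\frac16$ to $\{a_1,a_2\}$, and a unicast of rate $\frac13$ to each $a_k$.

Since $(n+1)/\Lambda<\frac1{10}$, input 1 has load below $\frac56+\frac1{60}=0.85$. Every other port has load at most $\frac56$. We show that this pattern is achievable exactly when $h\in\mathcal A_n$.

**Achievability:** Divide the frame into six equal parts, numbered 0 to 5. In part 0, run a frame code approaching $\mathbf r(h)$. Meanwhile the $b_k$ listen to input 2, and input 3 sends $D$. Split $U$ and $V$ into halves, and use Table III for the other parts. In these parts, input 3 sends a unicast to whichever $a_k$ is listening to it.

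| Part | Input 2 sends | $a_1$ listens to | $a_2$ listens to |
|---|---|---|---|
| 1 | $U_1$ | 2 | 2 |
| 2 | $U_2+V_2$ | 2 | 3 |
| 3 | $U_1+U_2+V_1$ | 3 | 2 |
| 4 | $V_1$ | 3 | 2 |
| 5 | $V_2$ | 2 | 3 |

TABLE III. THE LAST FIVE PARTS OF THE FRAME

Both $a_1$ and $a_2$ recover $U$. The old outputs listen to input 2 in these five parts and recover $V$. Output $b_k$ receives its unicast in part $k$, and otherwise listens to input 2. Any four of the five blocks in the table determine the fifth, so $b_k$ also recovers $V$.

**Converse:** Put $\ell=T/6$. We write $\approx$ and $\lesssim$ for relations that hold up to $o(T)$. Let $Y$ and $Y'$ be the symbols of inputs 2 and 1, respectively. Let $A_k$ be the set of slots in which $a_k$ listens to input 2. Put $C=A_1\cap A_2$ and $R=A_1\cup A_2$, and let $Q$ be the complement of $R$.

First, we show that the redundancy of input 2 lies in $R$. The packets of input 3 are determined by its symbols outside $C$, so $|C|\lesssim\ell$. Since $U$ is a function of $Y_{A_1}$ and also of $Y_{A_2}$,

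$$H(Y_R)\le|A_1|+|A_2|-H(U)\approx|R|+|C|-2\ell .$$

It follows that

$$5\ell\approx H(Y_R)+H(Y_Q\mid Y_R)\lesssim(|R|+|C|-2\ell)+|Q|=4\ell+|C|\lesssim5\ell .$$

All these bounds are therefore tight:

$$|C|\approx\ell,\qquad H(Y_R)\approx|R|-\ell,\qquad H(Y_Q\mid Y_R)\approx|Q|.\tag{1}$$

Second, we bound $|Q|$ from below. The symbols of input 3 outside $C$ have entropy $5\ell+o(T)$, and by (1) there are $5\ell+o(T)$ of them. Apply Lemma 1 to these symbols and the single variable $D$, using the complements of $A_1$ and $A_2$. Their intersection is $Q$, so $|Q|\gtrsim\ell$.

Third, we show that input 1 spends $R$ on its new unicasts. Output $b_k$ recovers every flow of input 2 except $U$, and $U$ is a function of $Y_R$. So $Y_Q$ is determined by $Y_R$ and the symbols that $b_k$ hears from input 2 during $Q$. By (1), $b_k$ listens to input 2 in all but $o(T)$ slots of $Q$.

Let $G$ denote the packets of the five new unicasts of input 1. We conclude that $H(G\mid Y'_R)\approx0$, so $|R|\gtrsim H(G)\approx5\ell$. Together with $|Q|\gtrsim\ell$ and (1), this yields

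$$|Q|\approx\ell,\qquad H(Y_R)\approx4\ell,\qquad H(Y'_R\mid G)\approx0.\tag{2}$$

Finally, we recover the phases inside $Q$. Let $W_\phi$ be the $k_\phi$ packets of the old flow of phase $\phi$. For a nonempty set $E$ of phases, (2) gives

$$H(V,W_E\mid Y_R)=H(U,V,W_E\mid Y_R)\ge H(U,V,W_E)-H(Y_R)\approx\sum_{\phi\in E}k_\phi .$$

Each old output whose window omits $\phi$ recovers $(V,W_\phi)$. By (1), Lemma 1 applies to these pairs on the set $Q$, with $\Sigma=Y_R$ and $\delta=o(T)$. It gives disjoint sets $\Omega_\phi\subseteq Q$ of sizes $w_\phi\ell/\Lambda+o(T)$, during which those outputs listen to input 2. These sets cover all but $o(T)$ slots of $Q$.

Identify $\phi$ with $Y'_{\Omega_\phi}$. From input 1, an old output hears at most its window, $Y'_R$, and $o(T)$ further symbols. By (2), $Y'_R$ has entropy $o(T)$ given $G$. Moreover, $(M_0,M_1)$ is independent of $G$. Hence any limit point of $\frac\Lambda\ell H(\,\cdot\mid G)$ is a solution, and $h\in\mathcal A_n$ by Lemma 2. ∎

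## V. CONCLUSIONS

The stable set description of [1] is optimal among all codes when each unsaturated input has at most one flow. A second flow at one such input is enough to make exact achievability undecidable. Undecidability also survives a fanout bound of two and, separately, a load bound of 85%. The restriction to intra-flow coding in [1] thus cannot be dropped without losing every effective exact description of the region.

Our theorems concern exact membership, with the switch size varying. They do not rule out algorithms that approximate $\mathcal C$, and they do not show that nonlinear coding gives a large gain. We also do not know whether undecidability persists with two inputs and no saturated port, or under the fanout and load bounds together.
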